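# The Cube-Root Price of Adaptivity in Smooth Non-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $K$-armed bandits with smoothly drifting rewards, the minimax dynamic regret can be attained without knowing the smoothness. The known way of doing so loses about $\sqrt{KT}$ even when nothing changes and the best arm is obvious. We show that this loss is avoidable, and we determine the true price of adaptivity. A single algorithm is minimax optimal, up to logarithms, over every Hölder gap class and every total variation budget, while it spends only about $(T/(K\Delta))^{1/3}$ on monitoring an arm with gap $\Delta$. Every algorithm with these worst-case guarantees must pay this much on stationary instances. We also find the optimal trade-off when less exploration is allowed.

The fast rates survive changes of the best arm. On fixed smooth reward curves whose ties have contact order $k\ge1$, the same algorithm has regret $\tilde O(T^{k/(2k+1)})$, which is locally minimax for two-way ties. For ordinary crossings this is $\tilde O(T^{1/3})$.

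## 1 Introduction

In stationary bandits, one algorithm can have both the gap-dependent regret $\sum_a\log(T)/\Delta_a$ and the minimax regret $\sqrt{KT}$. Under drift, these two goals have required different algorithms. Suk (2024) showed that the META algorithm of Suk and Kpotufe (2022) is minimax optimal over all Hölder gap classes without knowing their parameters. The same paper obtains gap-dependent rates with a second algorithm, under the promise that some arm stays safe. The first algorithm loses about $\sqrt{KT}$ on easy instances, and the second has no protection if the promise fails.

The usual explanation is the lower bound of Garivier and Moulines (2011): an algorithm with regret $\sqrt T$ against a few abrupt switches must spend $\sqrt T$ looking for them. We show that this barrier does not apply to adaptivity over smoothness or variation classes.

Here is the intuition. Suppose an arm with gap $\Delta$ becomes best for a fraction $1/M$ of the horizon. Missing this costs about $T\Delta/M$. But a smoothness class that contains such a bump also contains $M$ independent lower bumps, so its minimax regret is already about $\min\{T\Delta/M,\sqrt{KTM}\}$. The bump may therefore be ignored once $M\ge(T\Delta^2/K)^{1/3}$. This suggests checking the arm $(T\Delta^2/K)^{1/3}$ times, at a cost of $1/\Delta$ per check.

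Such a sparse schedule is too slow on its own. If two linear reward curves cross, a rough calculation shows that it notices only at depth $T^{-1/5}$. By then it has lost $T^{3/5}$, where the minimax rate allows $\sqrt T$. Our algorithm therefore anticipates crossings. It checks an arm more often whenever that arm's gap has changed by a constant *factor*, even if the arm is still far from optimal. This one rule exploits smoothness of every order, although the algorithm never fits a polynomial.

### 1.1 Further Discussion on Related Works

**Minimax rates under drift.** Besbes et al. (2014) found the minimax rate under a variation budget, and Chen et al. (2019) and Wei and Luo (2021) attained it adaptively. Manegueu et al. (2021) and Jia et al. (2023) treated known smoothness, and Suk (2024) unknown smoothness. Akhtar et al. (2026) study a continuum-armed version. None of these guarantees falls below $\sqrt T$.

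**Gap-dependent rates.** Krishnamurthy and Gopalan (2021) prove instance-dependent bounds given a bound on the drift. Seznec et al. (2020) combine gap-dependent and minimax rates when rewards can only decrease, so that a neglected arm cannot improve.

**Costs of adaptation.** Polynomial costs are known for continuum-armed bandits (Hadiji, 2019) and contextual bandits (Gur et al., 2022). Zhang (2026) gives a trade-off between stationary regret and regret after one improvement, in a deterministic model.

**Borrowed ideas.** Our candidate set and episodes come from META. Random per-arm checks at many scales go back to Auer et al. (2019), and we take the idea of putting arms to sleep from Krishnamurthy and Gopalan (2021). Counting the pieces of polynomial rewards appears in Manegueu et al. (2021). The lower bound adapts the argument of Garivier and Moulines (2011). The new ingredients are the sparse schedule, the multiplicative reset rule, and the anticipation lemma (Lemma 10).

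### 1.2 Contributions

1. We lower bound the regret that any adaptive algorithm incurs on each stationary instance (Theorem 1).
2. We give an algorithm, SENTRY, that is adaptively minimax (Theorems 2 and 3) and meets this lower bound (Theorem 4).
3. We determine the trade-off between the two goals, which SENTRY traces with one parameter $\theta\in(0,1/3]$. The choice $\theta=1/3$ adapts to all smoothness levels.
4. We obtain rates below $\sqrt T$, with unknown smoothness, in environments that have no safe arm (Theorem 5).

| Algorithm | Minimax for all $\beta,\lambda$? | Stationary, all gaps $\Delta\ge\sqrt{K/T}$ | Fixed smooth curves, ordinary crossings |
|---|---|---|---|
| Elimination (Suk, 2024) | No | $K/\Delta$ | no guarantee |
| META (Suk, 2024) | Yes | $\sqrt{KT}$ | $\sqrt T$ |
| SENTRY, $\theta=1/3$ | Yes | $K^{2/3}(T/\Delta)^{1/3}$ | $T^{1/3}$ |

*Table 1: Regret bounds, up to logarithmic factors.*

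## 2 Problem Setup

### 2.1 Preliminaries and Notation

Let $2\le K\le T$. The reward vectors $Y_t\in[0,1]^K$ are independent, and their means $\mu_t(a)$ are fixed in advance. In round $t$ the learner plays $\pi_t$ and sees only $Y_t(\pi_t)$. The relative and absolute gaps are $\delta_t(b,a)=\mu_t(b)-\mu_t(a)$ and $\delta_t(a)=\max_b\delta_t(b,a)$. In a stationary environment we write $\Delta_a$ for $\delta_t(a)$. The dynamic regret and the total variation are
$$R=\mathbb E\sum_{t=1}^T\delta_t(\pi_t),\qquad V=\sum_{t<T}\max_a|\mu_{t+1}(a)-\mu_t(a)|.$$

**Notation.** An interval is a set of consecutive rounds. Let $\Lambda=\lceil\log T\rceil$. Unless stated otherwise, constants $c,C>0$ depend only on the parameters $\theta,\beta,r$ introduced below. We write $A\lesssim B$ for $A\le C\Lambda^CB$. We have not optimized the logarithmic factors.

### 2.2 Smooth Non-Stationary Bandits

**Definition 1.** A function $f:[0,1]\to\mathbb R$ is *$(\beta,\lambda)$-Hölder* if it has $r=\lfloor\beta\rfloor$ derivatives and $|f^{(r)}(x)-f^{(r)}(x')|\le\lambda|x-x'|^{\beta-r}$. The class $\Sigma(\beta,\lambda)$ consists of the environments in which each absolute gap equals $f(t/T)$ for some such $f$. The class $\Sigma_{\rm rel}(\beta,\lambda)$ asks the same of each relative gap.

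The first class is that of Suk (2024). It is contained in $\Sigma_{\rm rel}(\beta,2\lambda)$, as is every environment with $(\beta,\lambda)$-Hölder rewards. Throughout, we put
$$y=\lambda\sqrt{T/K},\qquad\text{so that}\qquad \sqrt{KT}\,y^{\frac1{2\beta+1}}=T^{\frac{\beta+1}{2\beta+1}}\lambda^{\frac1{2\beta+1}}K^{\frac\beta{2\beta+1}}.$$

**Definition 2** (Suk and Kpotufe, 2022). Arm $a$ has *significant regret* on an interval $I$ if $\sum_{t\in I}\delta_t(a)\ge\sqrt{K|I|}$. Let $\tau_0=1$. Let $\tau_{i+1}$ be the first $\tau>\tau_i$ such that every arm has significant regret on a subinterval of $[\tau_i,\tau]$, or $T+1$ if there is none. The intervals $[\tau_i,\tau_{i+1})$ are the *phases*.

Each phase has a *safe arm*, which has significant regret on none of its subintervals. An environment with one phase is called *safe*. Put $\mathcal S=\sum_i\sqrt{K(\tau_{i+1}-\tau_i)}$.

**Fact** (Suk, 2024, Theorems 1 and 2). The minimax regret over $\Sigma(\beta,\lambda)$ is at least $c\min\{T,\sqrt{KT}(1+y^{1/(2\beta+1)})\}$. Every environment in this class satisfies $\mathcal S\le C\sqrt{KT}(1+y^{1/(2\beta+1)})$.

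## 3 Lower Bound on the Price of Adaptivity

For $\theta\in(0,1/3]$ and $\beta>0$, define
$$q=\max\Big\{\frac1{2\beta+1},\ \frac{1-2\theta}{1+2\theta\beta}\Big\}.$$
This equals the minimax exponent $1/(2\beta+1)$ exactly when $\theta\ge\beta/(3\beta+1)$.

**Theorem 1** (Proof in Appendix A). *Fix an algorithm, $\beta>0$ and $\Gamma\ge1$.*

*(i) Suppose $R\le\Gamma\sqrt{KT}(1+y^{1/(2\beta+1)})$ on $\Sigma(\beta,\lambda)$ for every $\lambda$. Then on every stationary Bernoulli environment with means in $[1/4,1/2]$,*
$$R\ge c\sum_{a:\Delta_a>0}\frac1{\Delta_a}\Big\lfloor\frac c\Gamma\Big(\frac{T\Delta_a^2}K\Big)^{\frac\beta{3\beta+1}}\Big\rfloor .$$

*(ii) Suppose $R\le\Gamma(\sqrt{KT}+(KV)^{1/3}T^{2/3})$ on every environment. Then the same bound holds with exponent $1/3$.*

*(iii) Suppose $R\le\Gamma(K/\Delta)(T\Delta^2/K)^\theta$ on the stationary Bernoulli environment with means $(\frac12,\frac12-\Delta,\dots,\frac12-\Delta)$, for every $\Delta\in[\sqrt{K/T},1/4]$. Then for every $\lambda\le(T/K)^{\theta\beta}$,*
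$$\sup_{\Sigma(\beta,\lambda)}R\ge c\,\Gamma^{-C}\sqrt{KT}(1+y^q).$$

## 4 Dynamic Regret Upper Bounds

SENTRY($\theta$), described in Section 5, uses no information about the drift.

**Theorem 2** (Proof in Appendix C). *Let $\theta\in(0,1/3]$. For all $\beta,\lambda>0$, SENTRY($\theta$) satisfies*
$$R\lesssim\sqrt{KT}(1+y^q)\qquad\text{on }\Sigma(\beta,\lambda).$$
*On $\Sigma_{\rm rel}(\beta,\lambda)$ the same holds with an extra factor $K$. In particular, SENTRY($1/3$) is minimax optimal up to logarithms on every $\Sigma(\beta,\lambda)$.*

For $\theta=1/3$ there is also a bound that holds in every environment. For an integer $r\ge0$ and $w>0$, let
$$e_t(w)=\max_{a,b}\ \min_{\deg P\le r}\ \max_{s\in[T]:\,|s-t|\le w}|\delta_s(b,a)-P(s)|,\qquad\Omega_r(w)=\sum_{t=1}^Te_t(w),$$
where $P$ ranges over polynomials. This is a version of the averaged modulus of smoothness of Sendov and Popov (1988).

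**Theorem 3** (Proof in Appendix C). *For every environment, every $r\ge0$ and every $w\in[T]$, SENTRY($1/3$) satisfies*
$$R\lesssim(1+K\sqrt r)\,T\sqrt{K/w}+\Omega_r(w).$$
*In particular, $R\lesssim\sqrt{KT}+(KV)^{1/3}T^{2/3}$.*

## 5 More Details About SENTRY

Let $U_1,\dots,U_T$ be independent and uniform on $[K]$. For an interval $I$, let $\hat\delta_I(b,a)$ be
$$\frac K{|I|}\sum_{t\in I}\big(Y_t(b)\mathbf 1\{U_t=b\}-Y_t(a)\mathbf 1\{U_t=a\}\big),$$
clipped to $[-1,1]$. Put $\varepsilon(m)=10\sqrt{K\Lambda/m}$ and $\varepsilon_I=\varepsilon(|I|)$.

The algorithm runs in episodes. It keeps a candidate set $\mathcal B$, and for each arm a clock start $s_a$ and a deadline $d_a$.

> **Algorithm: SENTRY($\theta$).** At the first round $t$ of an episode, set $\mathcal B\leftarrow[K]$, and set $s_a\leftarrow t$ and $d_a\leftarrow0$ for all $a$. In each round $t$:
>
> 1. **Wake.** For each arm $a$, let $u=u_t(a)=t-s_a+1$ be its *age*. Draw $\xi_t(a)$ uniformly from $(0,1]$, put $m_t(a)=\lfloor u\,(u\,\xi_t(a))^{-1/\theta}\rfloor$, and set $d_a\leftarrow\max\{d_a,t+m_t(a)\}$. The arm is *awake* in round $t$ if $d_a>t$. It is *active* if it is awake or in $\mathcal B$.
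> 2. **Play.** Play $U_t$ if it is active. Otherwise play a uniformly random arm of $\mathcal B$.
> 3. **Evict.** Remove $b$ from $\mathcal B$ if $\hat\delta_I(a,b)>2\varepsilon_I$ for some interval $I$ of this episode ending at $t$ and some arm $a$ active throughout $I$. If $\mathcal B$ is now empty, skip Steps 4 and 5 and start a new episode at $t+1$.
> 4. **Sleep.** For each arm $a$ and each interval $I\subseteq[s_a,t]$ ending at $t$ throughout which $a$ was awake, *record* $\hat g_I(a)=\hat\delta_I(\min\mathcal B,a)$. If one of these satisfies $\hat g_I(a)\ge20\varepsilon_I$, set $d_a\leftarrow0$.
> 5. **Reset.** For each arm $a$, set $s_a\leftarrow t+1$ if two recorded intervals $I,I'\subseteq[s_a,t]$ satisfy
> $$\hat g_I(a)-4\varepsilon_I>2\max\{\hat g_{I'}(a)+4\varepsilon_{I'},\ \varepsilon_{I'}\}.$$

Every estimate used involves only active arms, so it is observable. For each integer $m\ge1$,
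$$m_t(a)\ge m\iff\xi_t(a)\le u_t(a)^{\theta-1}m^{-\theta}.\tag{1}$$
The schedule of META corresponds to $\theta=1/2$. A reset makes the checks of one arm frequent again and leaves all other arms alone.

## 6 Gap-Dependent Dynamic Regret Bounds

Our rate depends only on multiplicative changes of the gaps.

**Definition 3.** For an interval $I$, let $\Delta_I(a)=\max\{\min_{t\in I}\delta_t(a),\sqrt{K/|I|}\}$. Call $I$ *steady* if $\delta_t(a)\le\frac32\Delta_I(a)$ for all $t\in I$ and all $a$. Sort the numbers $\Delta_I(a)$ as $\Delta_{(1)}\le\dots\le\Delta_{(K)}$, and put
$$\psi(I)=\frac K{\Delta_{(2)}}+\sum_{i=2}^K\frac1{\Delta_{(i)}}\Big(\frac{|I|\,\Delta_{(i)}^2}K\Big)^\theta .$$
Let $\mathcal G$ be the minimum of $\sum_I\psi(I)$ over all partitions of $[T]$ into steady intervals.

Single rounds are steady, so $\mathcal G$ is always defined. Let $N(\gamma)$ be the number of rounds in which some arm has a gap in $(0,\gamma]$.

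**Theorem 4** (Proof in Appendix D). *For $\theta\in(0,1/3]$, SENTRY($\theta$) satisfies the following.*

*(i) In every safe environment, $R\lesssim\mathcal G$.*

*(ii) On $\Sigma_{\rm rel}(\beta,\lambda)$, whether safe or not,*
$$R\lesssim\mathcal G+\bar\gamma N(\bar\gamma),\qquad\text{where }\bar\gamma=C\Lambda^C\sqrt{K/T}\;y^{\frac1{1+2\theta\beta}}.$$

In a stationary environment with a unique best arm and smallest positive gap $\Delta_{\min}$, part (i) gives
$$R\lesssim\frac K{\Delta_{\min}}+\sum_{a:\Delta_a>0}\frac1{\Delta_a}\Big(\frac{T\Delta_a^2}K\Big)^\theta.\tag{2}$$
Suppose $\Delta_{\min}\ge C\Lambda^C\sqrt{K/T}$, and either $K$ is bounded or the gaps are comparable. Then the first term of (2) is absorbed by the sum. For the instances of Theorem 1(i), our results therefore identify the price of adaptivity up to logarithms.

| Minimax optimality required for | Least possible stationary regret |
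|---|---|
| all Lipschitz constants | $\sum_a(T/K)^{1/4}\Delta_a^{-1/2}$ |
| all $\lambda$ and all exponents up to $\beta$ | $\sum_a\Delta_a^{-1}(T\Delta_a^2/K)^{\beta/(3\beta+1)}$ |
| all Hölder classes and all variation budgets | $\sum_a(T/(K\Delta_a))^{1/3}$ |

Likewise, (2) and Theorem 2 match Theorem 1(iii) for every $\theta$ and $\beta$.

**Remark 1.** We do not claim that the term $K/\Delta_{\min}$, or the extra factor $K$ on $\Sigma_{\rm rel}$, is necessary. Also, $\mathcal G$ is large when the gaps oscillate quickly by large factors. In that regime the bound of Suk (2024) for safe environments can be better.

## 7 Fast Rates for Fixed Smooth Curves

Fix $K$ and $C^\infty$ curves $f_a:[0,1]\to(0,1)$. Let $\mu_t(a)=f_a(t/T)$ and let $T\to\infty$.

The *contact order* $k$ of $f$ is the least integer with the following property: whenever two arms are both best at a point $x$, their difference has a nonzero derivative of order at most $k$ at $x$. Thus $k=0$ means there are no ties, and $k=1$ means that all ties are ordinary crossings. Distinct real-analytic curves always have finite contact order.

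**Theorem 5** (Proof in Appendix D). *Let $f$ have contact order $k<\infty$. Here constants may depend on $f$.*

*(i) SENTRY($\theta$) has regret $\tilde O(T^{\max\{\theta,\,k/(2k+1)\}})$, uniformly over a $C^\beta$-neighborhood of $f$, where $\beta=\max\{1,\lceil k/\theta\rceil\}$.*

*(ii) Suppose $k\ge1$ is attained at a point where exactly two arms are best. Then there are curves $f^{[T]}\to f$ in $C^\infty$ such that, with Bernoulli rewards, every algorithm has regret at least $cT^{k/(2k+1)}$ on $f$ or on $f^{[T]}$, for all large $T$.*

A safe arm is therefore not needed to beat $\sqrt T$, even for an algorithm that is adaptively minimax.

## A Proof of the Lower Bound (Theorem 1)

**Overview of Argument.** We hide a smooth bump in the window where an arm is sampled least, and then choose the number of windows.

**Lemma 6.** *There is a universal $c_0\in(0,1)$ with the following property. Take a stationary Bernoulli environment with means in $[1/4,1/2]$, an arm $a$ with gap $\Delta>0$, and an integer $1\le M\le T\Delta^2$. Suppose the expected regret from playing $a$ is less than $c_0M/\Delta$. Then the algorithm has regret at least $c_0T\Delta/M$ on some environment that has $V\le4\Delta$ and lies in $\Sigma(\beta,C\Delta M^\beta)$.*

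*Proof.* Fix a smooth $\phi:\mathbb R\to[-1,1]$ that equals $-1$ outside $(0,1)$ and $1$ on $[1/3,2/3]$. On each of the two remaining intervals, let it be monotone and vanish on a nondegenerate subinterval. Its positive and negative parts $\phi_\pm$ are then smooth.

Split the horizon into $M$ windows $\{t:i<Mt/T\le i+1\}$. In some window $i$, arm $a$ has fewer than $c_0/\Delta^2\le c_0T/M$ expected plays. Change its mean to $\mu^*+\Delta\phi(Mt/T-i)$, where $\mu^*$ is the best mean. Now $a$ has gap $\Delta\phi_-$, and every other arm $b$ has gap $\Delta_b+\Delta\phi_+$. This gives the stated smoothness and variation.

Since $T/M\ge\Delta^{-2}\ge16$, the middle third of the window has at least $T/(4M)$ rounds. Let $F$ be the event that $a$ is played in more than half of them. In the original environment, $F$ has probability at most $8c_0$ by Markov's inequality.

All means lie in $[1/4,3/4]$ and change by at most $2\Delta$. By the chain rule, the KL divergence from the original to the new law of the history is $O(c_0)$. For small $c_0$, Pinsker's inequality shows that $F$ has probability at most $1/2$ in the new environment. The regret there is at least $T\Delta/(16M)$. ∎

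Write $z=\Delta\sqrt{T/K}$, so that $T\Delta/M=\sqrt{KT}\,z/M$.

**Part (i).** For a suboptimal arm with gap $\Delta$, take $M=\lfloor c\,z^{2\beta/(3\beta+1)}/\Gamma\rfloor$ with $c<1$. If $M\ge1$, then $z\ge1$ and $M\le z^2\le T\Delta^2$. On $\Sigma(\beta,C\Delta M^\beta)$, the assumed guarantee is at most
$$C\Gamma\sqrt{KT}(zM^\beta)^{\frac1{2\beta+1}}=C\Gamma\Big(\frac{M^{3\beta+1}}{z^{2\beta}}\Big)^{\frac1{2\beta+1}}\frac{T\Delta}M\le Cc\,\frac{T\Delta}M .$$
For small $c$ this excludes the conclusion of Lemma 6. Hence the arm contributes regret at least $c_0M/\Delta$. Sum over arms.

**Part (ii).** For $V\le4\Delta$ and $z\ge1$, the guarantee is at most $C\Gamma\sqrt{KT}z^{1/3}$. Repeat the argument with $M=\lfloor cz^{2/3}/\Gamma\rfloor$.

**Part (iii).** By the Fact, it suffices to obtain the exponent $(1-2\theta)/(1+2\theta\beta)$. Define $z$ by $y=C_1\Gamma^\beta z^{1+2\theta\beta}$, with $C_1$ large. The restriction on $\lambda$ gives $\Delta=z\sqrt{K/T}\le1/4$.

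If $z<4\Gamma/c_0$, then $y\le C\Gamma^C$, and the bound $c\sqrt{KT}$ suffices.

Otherwise take $M=\lceil3\Gamma z^{2\theta}/c_0\rceil\le z^2$. Some suboptimal arm contributes at most $2\Gamma z^{2\theta}/\Delta<c_0M/\Delta$. For large $C_1$, the environment given by Lemma 6 lies in $\Sigma(\beta,\lambda)$. The regret on it is at least $c\sqrt{KT}z^{1-2\theta}/\Gamma$, as required. ∎

## B Analysis of SENTRY

**Overview of Argument.** In each episode we compare all arms with the last candidate to survive. Lemma 8 bounds the cost of exploring the other arms. Lemma 10 bounds how far another arm can rise above the survivor.

We may assume that $\Lambda$ exceeds a constant depending on $r$. Otherwise $T$ is bounded and the upper bounds are trivial.

### B.1 A Good Event

Call a round $s$ *$m$-exposed for $b$* if $(s-m,s+m)\subseteq[T]$ and some arm $a_s$ satisfies $\delta_t(a_s,b)>3\varepsilon(m)$ throughout $(s-m,s+m)$. Fix one such $a_s$ for each $(s,m,b)$. This notion depends only on the environment.

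**Lemma 7.** *With probability at least $1-1/T$, the following hold for all arms $a,b$, all $m\in[T]$ and all intervals $J=[j,j+n)$.*

- *(G1) $\hat\delta_J(b,a)$ is within $\varepsilon_J$ of the average of $\delta_t(b,a)$ over $J$.*
- *(G2) At most $6\theta^{-1}(n/m)^\theta+12\Lambda$ rounds $t\in J$ have $\xi_t(a)\le(t-j+1)^{\theta-1}m^{-\theta}$.*
- *(G3) $\min_{t\in J}\xi_t(a)\le8\Lambda/n$.*
- *(G4) Let $S$ be the set of rounds $s$ that are $m$-exposed for $b$ and satisfy $[s,s+m)\subseteq J$. If $S\neq\emptyset$, then $\min_{s\in S}\xi_s(a_s)\le8\Lambda/|S|$.*

*Proof.* If $\varepsilon_J\ge2$, (G1) holds by clipping. Otherwise note that the unclipped estimate is an average of independent terms, each with variance at most $2K$ and within $3K/2$ of its mean. Bernstein's inequality bounds the failure probability by $2\exp(-n\varepsilon_J^2/(6K))\le2T^{-8}$.

The count in (G2) is a sum $Z$ of independent indicators with mean at most $\theta^{-1}(n/m)^\theta$. Apply the Chernoff bound $\mathbb P(Z\ge x)\le2^{-x}$, valid for $x\ge6\,\mathbb EZ$.

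Each instance of (G3) or (G4) fails with probability at most $e^{-8\Lambda}$. There are at most $4T^4$ events in all, and each fails with probability at most $2T^{-8}$. ∎

Let $\mathcal B_t$ be the candidate set at the start of round $t$. All candidates are played with equal probability, and an awake non-candidate is played with probability $1/K$. Hence $R\le\mathbb E\sum_t\rho_t$, where
$$\rho_t=\frac1K\sum_{a\text{ awake}}\delta_t(a)+\frac1{|\mathcal B_t|}\sum_{b\in\mathcal B_t}\delta_t(b)\le2 .$$
The complement of the good event contributes at most $2$. From now on we bound $\sum_t\rho_t$ on the good event.

### B.2 The Reference Arm

By (G1), an arm evicted through an interval $I$ has average gap above $\varepsilon_I$ on $I$. So an episode that starts inside a phase keeps that phase's safe arm until the phase ends. Therefore **each phase meets at most two episodes**. The same holds for a steady interval $I$, on which some arm has gap at most $\frac32\sqrt{K/|I|}$ throughout.

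Discard the last round of each episode, at a cost of at most $2$ per episode. Let $E$ be the remaining rounds of an episode. Let $a^\circ$ be an arm that is still a candidate at the start of the discarded round. Put
$$g_t(a)=\delta_t(a^\circ,a)=\delta_t(a)-\delta_t(a^\circ),$$
and let $g_I(a)$ be its average over $I$. For $I\subseteq E$, Step 3 and (G1) give
$$g_I(a)\ge-3\varepsilon_I\quad\text{if $a$ is active throughout }I,\tag{3}$$
$$g_I(b)\le3\varepsilon_I\quad\text{if $b$ is still a candidate after round }\max I.\tag{4}$$
Applying both to the arm $\min\mathcal B$ shows that every recorded interval satisfies
$$|\hat g_I(a)-g_I(a)|\le4\varepsilon_I.\tag{5}$$

An *epoch* of $a$ is a maximal run of rounds with the same $s_a$. If an epoch $J\subseteq E$ ends with a reset, then (5) and Step 5 give
$$\max_{t\in J}g_t(a)>2\max\Big\{\min_{t\in J}g_t(a),\ \varepsilon_J\Big\}.\tag{6}$$

### B.3 The Cost of Exploration

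For an interval $J\subseteq E$, let
$$G_J(b)=\sum_{t\in J:\,b\in\mathcal B_t}g_t(b),\qquad X_J(a)=\Big(\sum_{t\in J:\,a\text{ awake}}g_t(a)\Big)_+ .$$

**Lemma 8.** *Let $J\subseteq E$ have length $n$, and let $\Delta>0$.*

*(a) $\displaystyle\sum_{t\in J}\rho_t\lesssim\sum_{t\in J}\delta_t(a^\circ)+\max_bG_J(b)+\frac1K\sum_aX_J(a)$.*

*(b) $G_J(b)\lesssim\sqrt{Kn}$. If $g_t(b)\ge\Delta$ on $J$, then $G_J(b)\lesssim K/\Delta$.*

*(c) Suppose $J$ lies in one epoch of $a$. Then $X_J(a)\lesssim\sqrt{Kn}$. If $g_t(a)\ge\Delta$ on $J$, then $X_J(a)\lesssim(K/\Delta)(n\Delta^2/K)^\theta$.*

*Proof.* (a) Order the arms by decreasing eviction time. While the $i$-th arm is a candidate, $|\mathcal B_t|\ge i$. Use this in $\rho_t$, substitute $\delta_t(a)=\delta_t(a^\circ)+g_t(a)$, and note that $\sum_{i\le K}1/i\le1+\Lambda$.

(b) Arm $b$ is a candidate on an initial segment of $J$, of length $\ell$ say. Applying (4) to this segment without its last round gives $G_J(b)\le C\sqrt{K\Lambda\ell}$. If also $G_J(b)\ge\Delta\ell$, then $\ell\le CK\Lambda/\Delta^2$.

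(c) Split the awake rounds of $J$ into maximal intervals, and cut these further after each round in which Step 4 puts $a$ to sleep. Call the resulting intervals *stretches*.

A stretch $W$ without its last round is either empty or a recorded interval that did not trigger sleep. By (5),
$$\sum_{t\in W}g_t(a)\le C\sqrt{K\Lambda|W|}.$$
All stretches have length at most $\ell$, where $\ell=n$ for the first claim and $\ell=\min\{n,CK\Lambda/\Delta^2\}$ for the second.

Each stretch $W$, except possibly the first, is covered by the windows $[s,s+m_s(a))$ with $s\in W$. The age at $s$ is at least $s-\min J+1$. So (1), (G2) and subadditivity give
$$\sum_W\sqrt{|W|}\le\sqrt\ell+\sum_{s\in J}\sqrt{\min\{m_s(a),\ell\}}\le\sqrt\ell+C\sum_{m=2^i\le\ell}\sqrt m\,\big((n/m)^\theta+\Lambda\big)\lesssim n^\theta\ell^{1/2-\theta}.$$
Thus $X_J(a)\lesssim\sqrt K\,n^\theta\ell^{1/2-\theta}$, which gives both claims. ∎

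### B.4 Anticipating a Crossing

Call $I\subseteq E$ *$m$-informative* for $a$ if $a$ is awake throughout $I$, and either $|I|=m$ or $g_I(a)\ge16\varepsilon_I$. By (3), such an interval satisfies
$$g_I(a)\ge-3\varepsilon(m).\tag{7}$$

**Lemma 9.** *If $m_s(a)\ge m$ and $[s,s+m)\subseteq E$, then $(s-m,s+m)$ contains an $m$-informative interval for $a$. Consequently, at most $8\Lambda m^\theta|E|^{1-\theta}$ rounds $s$ with $[s,s+m)\subseteq E$ are $m$-exposed for $a^\circ$.*

*Proof.* If $a$ stays awake on $[s,s+m)$, take this interval. Otherwise $a$ is put to sleep through an interval $I$ that ends in $[s,s+m)$, and $g_I(a)\ge16\varepsilon_I$ by (5). Take $I$ if $|I|\le m$, and its last $m$ rounds if not.

Suppose there were more exposed rounds than claimed. Ages are at most $|E|$, so by (G4) and (1) one of these rounds has $m_s(a_s)\ge m$. The resulting informative interval has $g_I(a_s)<-3\varepsilon(m)$, which contradicts (7). ∎

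**Lemma 10** (Anticipation). *Let $t\in E$, let arm $a$ have age $u$ at round $t$, and let $0<v\le u$. Then*
$$-g_t(a)\lesssim\sqrt{K/u}\,(u/v)^{1/(2\theta)}+e_t(v).$$

*Proof.* Put $m^*=u\,(v/(64\Lambda^2u))^{1/\theta}$, and note that $m^*\le v/(64\Lambda^2)$. With $e=e_t(v)$, it suffices to show that $-g_t(a)\le C\varepsilon(m^*)+3e$. This is trivial if $m^*<1$. Otherwise let $m=\lfloor m^*\rfloor$ and $p=\lfloor v/(4\Lambda)\rfloor$. Then
$$p\ge\frac v{8\Lambda}\ge m,\qquad u^{\theta-1}m^{-\theta}\ge\frac{64\Lambda^2}v\ge\frac{8\Lambda}p.$$

*Recent observations are dense.* Split $[t-3p\Lambda,t)$ into $\Lambda$ blocks of length $3p$. They all lie in the current epoch of $a$. By (G3) and (1), the middle third of each block contains a round $s$ with $m_s(a)\ge m$. By Lemma 9, block $i$ contains an $m$-informative interval $I_i$, and this interval was recorded.

*They have comparable sizes.* Write $g_i=g_{I_i}(a)$ and $\omega_i=\max\{g_i,16\varepsilon(m)\}$. The definition of informative and (7) give
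$$\varepsilon_{I_i}\le\omega_i/16,\qquad|g_i|\le\omega_i,\qquad g_i\ge\omega_i-19\varepsilon(m).$$
No reset has occurred, so Step 5 and (5) give
$$g_i-8\varepsilon_{I_i}\le2\max\{g_\Lambda+8\varepsilon_{I_\Lambda},\ \varepsilon_{I_\Lambda}\}\le3\omega_\Lambda .$$
If $\omega_i=g_i$, this yields $\omega_i\le6\omega_\Lambda$. Otherwise $\omega_i=16\varepsilon(m)\le\omega_\Lambda$. Hence $|g_i|\le6\omega_\Lambda$ for all $i$.

*A polynomial cannot then turn quickly.* Let $P$ have degree at most $r$ and be within $e$ of $g_s(a)$ for $|s-t|\le v$. By the intermediate value theorem, the real convex hull of $I_i$ contains a point $x_i$ with $|P(x_i)-g_i|\le e$.

Since $\Lambda$ is large, we can choose $r+1$ of these points at mutual distances at least $cp\Lambda$. Lagrange interpolation at these points gives
$$|P'|\le C(\omega_\Lambda+e)/(p\Lambda)\qquad\text{on }[t-3p\Lambda,t].$$
As $|t-x_\Lambda|\le3p$ and $\Lambda\ge3C$, we get $|P(t)-P(x_\Lambda)|\le\omega_\Lambda+e$. Therefore
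$$g_t(a)\ge g_\Lambda-2e-(\omega_\Lambda+e)\ge-19\varepsilon(m)-3e .$$
Finally, $\varepsilon(m)\le\sqrt2\,\varepsilon(m^*)$. ∎

**The Hölder case.** On $\Sigma_{\rm rel}(\beta,2\lambda)$, take $r=\lfloor\beta\rfloor$ and put $y_u=y\,(u/T)^{\beta+1/2}$. Taylor's theorem gives
$$e_t(v)\le2\lambda(v/T)^\beta=2\sqrt{K/u}\;y_u\,(v/u)^\beta.$$
Apply Lemma 10 with $v=u\max\{1,y_u\}^{-2\theta/(1+2\theta\beta)}$. The quantity $\gamma_u=\sqrt{K/u}\;y_u^{1/(1+2\theta\beta)}$ increases with $u$. So for all $t\in E$ and all $a$,
$$-g_t(a)\lesssim\sqrt{K/u_t(a)}+\gamma_{|E|}.\tag{8}$$

## C Proofs of the Dynamic Regret Upper Bounds (Theorems 2 and 3)

**Overview of Argument.** Smoothness limits the number of resets, and hence the cost of exploration. Lemma 10 limits the depth of an undetected crossing, and Lemma 9 limits its duration.

Fix $r$ and $w\in[T]$, and cut $[T]$ into *cells* of length $w$, the last possibly shorter. Put
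$$H=\mathcal S+T\sqrt{K/w}+\Omega_r(w).$$
A *piece* $Q$ is a nonempty intersection of a cell, a phase and some $E$. Put $e_Q=\min_{t\in Q}e_t(w)$. On $Q$, every relative gap is within $e_Q$ of a polynomial of degree at most $r$.

Let $H_Q=\sqrt{K|Q|}+|Q|e_Q$. Each phase meets at most two episodes, and an interval of length $n$ meets at most $n/w+2$ cells. Therefore
$$\sum_QH_Q\le CH.$$
It follows that $\sum_E\sqrt{K|E|}\le CH$. The discarded rounds cost at most $4\mathcal S$.

### C.1 Bounding the Cost of Resets

Fix a piece $Q$ and an arm $a$. Let $J$ range over the intersections of $Q$ with the epochs of $a$. We claim that
$$\sum_J\sqrt{K|J|}\lesssim H_Q.\tag{9}$$

The intervals with $\varepsilon_J\le10e_Q$ satisfy $\sqrt{K|J|}\le|J|e_Q$, so they contribute at most $|Q|e_Q$.

Consider any other $J$ that is neither first nor last. It is a whole epoch ending with a reset. Let $P$ approximate $g_t(a)$ on $Q$, and let $\omega=\max\{\min_Jg_t(a),\varepsilon_J\}>10e_Q$. By (6),
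$$\min_JP<1.1\,\omega,\qquad\max_JP>1.9\,\omega.$$
So $P$ is nonconstant, and on the convex hull of $J$ it takes a value $(3/2)^i\in[T^{-1/2},2]$ with $i$ an integer. There are $O(\Lambda)$ such values, and $P$ takes each at most $r$ times. Hence there are $O(r\Lambda)$ such intervals $J$, and Cauchy–Schwarz proves (9).

By (9) and Lemma 8, all three of $G_Q(a)$, $X_Q(a)$ and $\sum_{t\in Q}\sqrt{K/u_t(a)}$ are $\lesssim H_Q$.

Let $a_t^\sharp$ be the safe arm of the phase containing $t$, and put $h_t=-g_t(a_t^\sharp)$. Then $\delta_t(a^\circ)=\delta_t(a_t^\sharp)+h_t$ and $\sum_t\delta_t(a_t^\sharp)\le\mathcal S$. Lemma 8(a) now gives
$$\sum_t\rho_t\lesssim H+\sum_E\sum_{t\in E}(h_t)_+ .\tag{10}$$

### C.2 Bounding Undetected Regret

We claim that, for $n=|E|$ and any $\gamma>0$,
$$\sum_{t\in E}h_t\mathbf 1\{0<h_t\le\gamma\}\lesssim\sum_{Q\subseteq E}H_Q+\sqrt{Kn}\,\big(\gamma\sqrt{n/K}\big)^{1-2\theta}.\tag{11}$$

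Rounds $t\in Q$ with $h_t\le\max\{8e_Q,\sqrt{K/n}\}$ are covered by the first term. Divide the other rounds into $O(\Lambda)$ levels $h_t\in(\eta,2\eta]$, where $\eta=2^i\sqrt{K/n}<\min\{\gamma,1\}$.

Fix a level, and let $m$ be the least integer with $3\varepsilon(m)<\eta/2$. Then $m\le CK\Lambda/\eta^2$. A piece $Q$ containing a round of this level has $e_Q<\eta/4$. Let $P$ approximate $h_t$ on $Q$.

The set $\{t\in Q:P(t)\ge3\eta/4\}$ contains all rounds of this level in $Q$. It is a union of at most $r+1$ intervals, and $h_t\ge\eta/2$ on it. So all but $2m(r+1)$ of its rounds $s$ are $m$-exposed for $a^\circ$, with $[s,s+m)\subseteq E$. By Lemma 9, the level contributes at most
$$2\eta\sum_{Q\subseteq E}\min\{|Q|,2m(r+1)\}+16\eta\Lambda m^\theta n^{1-\theta}\lesssim\sum_{Q\subseteq E}\sqrt{K|Q|}+\eta^{1-2\theta}K^\theta n^{1-\theta}.$$
Since $\eta<\gamma$, this proves (11).

Now suppose each $E$ has a number $\gamma(E)$ such that, for some $A\lesssim1$ and all $t\in E$,
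$$h_t\le A\Big(\sqrt{K/u_t(a_t^\sharp)}+e_t(w)+\gamma(E)\Big).\tag{12}$$
Rounds with $h_t>2A\gamma(E)$ satisfy $h_t\le2A\big(\sqrt{K/u_t(a_t^\sharp)}+e_t(w)\big)$, so they contribute $\lesssim H$ in total. Applying (11) to the other rounds, (10) becomes
$$\sum_t\rho_t\lesssim H+\sum_E\sqrt{K|E|}\,\big(\gamma(E)\sqrt{|E|/K}\big)^{1-2\theta}.\tag{13}$$

### C.3 Bounding $\mathcal S$

In every environment,
$$\mathcal S\le C(1+K\sqrt r)\,T\sqrt{K/w}+3\,\Omega_r(w).\tag{14}$$

To see this, fix a cell and let $e$ be the minimum of $e_t(w)$ over it. Approximate each $\delta_t(a,1)$ within $e$ by a polynomial $P_a$. The roots of the nonzero differences $P_a-P_b$ split the cell into at most $1+rK^2$ intervals. On each of them one arm maximizes $P_a$, and so has gap at most $2e$.

Consider a phase of length $n$ that contains the last round of none of these intervals. Then $[\tau_i,\tau_{i+1}]$ lies inside one of them, and the maximizing arm has significant regret there. Hence $2e\ge\sqrt{K/(n+1)}$, which gives $\sqrt{Kn}\le3en$. These phases contribute at most $3\,\Omega_r(w)$.

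There are at most $(1+rK^2)\lceil T/w\rceil$ other phases, and Cauchy–Schwarz bounds their contribution. This proves (14).

### C.4 Proof of Theorem 3

Let $\theta=1/3$. Lemma 10 with $v=\min\{u,w\}$ gives (12) with
$$\gamma(E)=\sqrt{K/|E|}\,(|E|/w)^{3/2}.$$
The sum in (13) is then $\sum_E|E|\sqrt{K/w}\le T\sqrt{K/w}$. Together with (14), this proves the first claim.

For the second claim take $r=0$. Then $\Omega_0(w)\le4wV$, and we choose $w=\min\{T,\lceil(T\sqrt K/V)^{2/3}\rceil\}$. ∎

### C.5 Proof of Theorem 2

Let $w_0=T\max\{1,y\}^{-2/(2\beta+1)}$. If $w_0<1$, the claimed bound exceeds $T$. Otherwise take $w=\lceil w_0\rceil$ and $r=\lfloor\beta\rfloor$. Then
$$T\sqrt{K/w}+\Omega_r(w)\le C\sqrt{KT}\big(1+y^{1/(2\beta+1)}\big).$$
On $\Sigma(\beta,\lambda)$, the Fact gives the same bound for $\mathcal S$. On $\Sigma_{\rm rel}(\beta,\lambda)$, (14) gives it with an extra factor $K$. This bounds $H$.

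By (8), condition (12) holds with $\gamma(E)=\gamma_{|E|}$. For $|E|=n$, the corresponding term of (13) is
$$\sqrt{Kn}\;y_n^{\frac{1-2\theta}{1+2\theta\beta}}\le\sqrt{Kn}\,(1+y_n^q)\le\sqrt{Kn}+\frac nT\sqrt{KT}\,y^q .$$
The last step uses $q(\beta+\frac12)\ge\frac12$. Summing over episodes completes the proof. ∎

## D Proofs of Results about Gap-Dependent Regret

### D.1 Proof of Theorem 4

Fix a steady interval $I$ of length $n$. It meets at most two episodes, and $\psi(I)\ge1$. So it suffices to treat one nonempty $J=I\cap E$.

Write $\Delta(a)=\Delta_I(a)$, and label the arms so that $\sqrt{K/n}=\Delta(1)\le\Delta(2)\le\cdots$. At least one of the following holds:
$$\sqrt{Kn}=K/\Delta(2),\qquad\text{or arm 1 has gap zero throughout }I.\tag{15}$$
Indeed, if $\Delta(2)>\sqrt{K/n}$, then no other arm is ever best in $I$. Put $\zeta=\max_{t\in J}\delta_t(a^\circ)$.

**Far arms.** Suppose $\Delta(a)>\max\{4\zeta,\sqrt{K/n}\}$. Then $a\ge2$, and $g_t(a)\in[\frac34\Delta(a),\frac32\Delta(a)]$ on $J$. By (6), $J$ meets at most two epochs of $a$. Lemma 8 gives
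$$G_J(a)\lesssim\frac K{\Delta(2)},\qquad X_J(a)\lesssim\frac K{\Delta(a)}\Big(\frac{n\Delta(a)^2}K\Big)^\theta .$$

**Near arms.** For every other arm, steadiness and (15) give
$$\sum_{t\in J}\delta_t(a)\le6\zeta|J|+\tfrac32K/\Delta(2).$$
This bounds both $G_J(a)$ and $X_J(a)$. Lemma 8(a) now yields
$$\sum_{t\in J}\rho_t\lesssim\psi(I)+\zeta|J|.$$

**The reference arm.** It remains to bound $\zeta|J|$. Put $\Delta^\circ=\Delta(a^\circ)$, so that $\zeta\le\frac32\Delta^\circ$. We may assume $\zeta>0$. Then $\Delta^\circ\ge\Delta(2)$, by (15) if $a^\circ=1$ and by the labelling otherwise.

If $\Delta^\circ\le3\sqrt{K/n}$, then $\zeta|J|\le CK/\Delta^\circ\le C\psi(I)$. In a safe environment there is a single episode, and we may take $a^\circ$ to be the safe arm. That arm has $\Delta^\circ=\sqrt{K/n}$. This proves (i).

For (ii), it remains to treat $\Delta^\circ>3\sqrt{K/n}$. Then $g_t(1)\le-\Delta^\circ/2$ on $J$. By (6), $J$ meets at most two epochs of arm 1, so this arm has age at least $|J|/2$ at some round of $J$. By (8),
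$$\Delta^\circ\le A\big(\sqrt{K/|J|}+\gamma_T\big),\qquad A=C\Lambda^C.$$
There are two cases.

- If $\Delta^\circ\le2A\sqrt{K/|J|}$, then $\zeta|J|\le6A^2K/\Delta^\circ\lesssim\psi(I)$.
- Otherwise $\Delta^\circ\le2A\gamma_T$. Then $0<\delta_t(a^\circ)\le\bar\gamma:=3A\gamma_T$ throughout $J$. The terms $\zeta|J|$ of all such intervals add up to at most $\bar\gamma N(\bar\gamma)$.

Summing over an optimal partition proves (ii). ∎

### D.2 Proof of Theorem 5

**Part (i).** Each $x\in[0,1]$ has a neighborhood with two properties.

- Every arm $a$ that is not best at $x$ has gap in a range $[c_a,\frac32c_a]$ with $c_a>0$.
- For any two arms that are best at $x$, some derivative of their difference, of order $j\in[1,k]$, is bounded away from zero.

By compactness, we can cut $[0,1]$ into finitely many intervals with these properties. We can arrange that the properties persist under small $C^\beta$ perturbations of $f$.

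By Rolle's theorem, each such difference has at most $k$ zeros and at most $k$ monotone pieces. After $O(1)$ further cuts, every absolute gap is therefore monotone or confined to $[c_a,\frac32c_a]$. Cut the monotone gaps at the levels $(3/2)^{-i}\ge T^{-1/2}$. This gives a partition of $[T]$ into $O(\Lambda)$ steady intervals.

If $k=0$, the environment is safe and each interval has $\psi(I)\le CT^\theta$. Theorem 4(i) applies.

Now let $k\ge1$. Suppose $|g^{(j)}|\ge c$ and $|g|\le\gamma$ on a real interval of length $\ell$. The $j$-th finite difference of $g$ gives $c(\ell/j)^j\le2^j\gamma$. Hence, for every $\gamma\ge1/T$,
$$\#\{t:\text{two arms have gap at most }\gamma\}\le CT\gamma^{1/k}.\tag{16}$$

For a steady interval $I$ with $\Delta=\Delta_{(2)}$, (16) gives $\Delta^{-2}\le|I|\le CT\Delta^{1/k}$. So $\Delta\ge cT^{-k/(2k+1)}$. Since $\theta\le1/3$ and $|I|\Delta^2\ge K$,
$$\psi(I)\le C(|I|/\Delta)^{1/3}\le CT^{1/3}\Delta^{-\frac{k-1}{3k}}\le CT^{\frac k{2k+1}}.$$

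Finally, the curves lie in $\Sigma_{\rm rel}(\beta,C)$, and $\theta\beta\ge k$. Hence $\bar\gamma=\tilde O(T^{-k/(2k+1)})$. By (16), $\bar\gamma N(\bar\gamma)=\tilde O(T^{k/(2k+1)})$. Theorem 4(ii) completes the proof.

**Part (ii).** Let $x_0$ be the tie point and put $h=T^{-1/(2k+1)}$. Let $W$ be the set of rounds with $t/T\in[x_0-2h,x_0-h]$, or with $t/T\in[h,2h]$ if $x_0=0$. Then $|W|\asymp Th=h^{-2k}$.

On this side of $x_0$, one of the two tied arms, say $b$, has gap of order $|x-x_0|^k$. Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ near $x_0$ and supported in a small neighborhood of $x_0$. Obtain $f^{[T]}$ by adding $C_1h^k\chi$ to $f_b$. For large $C_1$, arm $b$ then leads all other arms by at least $h^k$ on $W$.

If the regret on $f$ exceeds $h^{-k}$, we are done. Otherwise, consider the plays of $b$ in the support of $\chi$ up to the end of $W$. Their expected number under $f$ is at most $Ch^{-2k}$. For $x_0>0$ this holds because each costs at least $ch^k$. For $x_0=0$ there are only $2h^{-2k}$ such rounds.

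The KL divergence between the two laws of the history up to the end of $W$ is therefore at most $C$. Let $F$ be the event that $b$ is played in more than half of $W$. The Bretagnolle–Huber inequality gives
$$\mathbb P_f(F)+\mathbb P_{f^{[T]}}(F^c)\ge\tfrac12e^{-C}.$$
So the two regrets add up to at least $c|W|h^k\ge cT^{k/(2k+1)}$. ∎
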